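\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[]{Exact conductance distributions in chaotic cavities at one and two magnetic fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a chaotic cavity with ideal leads carrying fixed numbers $N_1,N_2$ of channels. The cavity is described by a Gaussian random Hamiltonian at the band centre, in the limit of large dimension. We derive the joint density of transmission eigenvalues, and with it the conductance distribution, throughout the orthogonal-unitary and symplectic-unitary crossovers of this Hamiltonian. In the unitary class we also derive the joint distribution at two different magnetic fields. No Brownian motion of the scattering matrix is assumed. The densities are uniformly convergent series whose coefficients are built from determinants of explicit double integrals, and every moment is a finite sum. They follow from a determinant formula for the distribution of the whole scattering matrix. As a consequence, for even $N_1,N_2$ the magnetoconductance autocorrelation function is exactly minus the product of the weak-localization and weak-antilocalization corrections.
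\end{abstract}

\maketitle

\section{Introduction}

When a chaotic cavity is connected to leads with few channels, its conductance has fluctuations comparable to its mean, and one needs the whole distribution. For the orthogonal, unitary and symplectic ensembles (OE, UE and SE) with ideal leads this problem is well understood. The scattering matrix belongs to a circular ensemble and the transmission eigenvalues to a Jacobi ensemble \cite{BM,JPB,Bnkr}. The conductance distribution can then be computed from a Fourier series \cite{KSS}, from the Laplace transforms of Kumar and Pandey \cite{KP}, or by recursion \cite{FK}. A recent review is \cite{FS}.

The magnetic field, however, is a continuous parameter. One wants to know how the distribution passes from the OE or SE form to the UE form as the field is turned on, and how the conductances of one sample at two fields are related. The standard model adds to a Gaussian random Hamiltonian a random perturbation proportional to the flux \cite{PM,MP,PW}. Results for this model are limited. Pluha\v{r} \etal \cite{PW} expressed the mean conductance in the OE-UE crossover as a threefold integral. The variance and the autocorrelation function are known for many channels \cite{Ef,Fr}. For few channels, the leading terms of the autocorrelation function at small and at large field differences were calculated in \cite{GPW,PW2}. Recently Gluth, Aldabag and Guhr \cite{GAG} treated the distribution of a single off-diagonal element of the scattering matrix in both crossovers; such an element determines the conductance when $N_1=N_2=1$. All these works use supersymmetry. We know of no earlier formula for the conductance distribution with general $N_1,N_2$, or for the full autocorrelation function with few channels.

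Complete distributions have instead been obtained in a different model, in which the scattering matrix performs a Brownian motion \cite{FP,SKP}. In that model Kumar and Pandey \cite{KP} found the conductance distribution for both crossovers and all $N_1,N_2$. The Brownian time is fictitious, however, and its identification with the squared flux is only approximate \cite{Bnkr,FP}.

Here we solve the Hamiltonian model, for ideal leads, at the band centre and in the limit of large dimension with $N_1,N_2$ fixed. We treat the two crossovers and the UE at two fields together. The underlying result is that the eigenphases which compare the scattering matrix with its time reverse, or with its value at the second field, form a determinantal process with an explicit kernel (theorem \ref{th1}). From it we obtain the joint probability density (JPD) of transmission eigenvalues in all three problems (theorem \ref{th2}). The three answers are linked. In particular, for even $N_1,N_2$,
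\begin{equation}
\label{prod}
\mathrm{cov}(g_+,g_-)=-\,\delta g_{\mathrm{OE}}\;\delta g_{\mathrm{SE}},
\end{equation}
where $g_\pm$ are the conductances at the two fields, and $\delta g_{\mathrm{OE}}$, $\delta g_{\mathrm{SE}}$ are the deviations of the mean conductance from its UE value in the two crossovers. The three field parameters are matched as in section \ref{secH}.

We use several existing ideas. The description of a weak field by a reflecting stub is due to Brouwer and collaborators \cite{BB,BCH}. The projection between unitary groups which a stub defines, and its relation to $\det(1-U)$, appear in the work of Hua, Neretin and Olshanski \cite{Hua,Ner,Ol}. Determinant formulae for averages of characters were connected with determinantal processes in \cite{BOS}. The new step is to recover the distribution of the scattering matrix from its convolution with $|\det(1-U)|^{2k}$ as $k\to0$. This resembles a replica limit \cite{Kan}, but $k$ is a positive real number throughout and no analytic continuation is needed.

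Section \ref{secH} defines the ensembles. Section \ref{secS} gives the distribution of the scattering matrix, and section \ref{secG} the results for the conductance. Section \ref{secC} contains closing remarks. The theorems are proved in three appendices.

\section{Hamiltonian Crossover Ensembles}
\label{secH}

We label the three problems by $\sigma$. The OE-UE crossover has $\sigma=-1$, the SE-UE crossover has $\sigma=+1$, and the UE at two fields has $\sigma=0$. Put
\begin{equation}
Y=\left(\begin{array}{cc}0&-i\\ i&0\end{array}\right),\qquad J=iY\oplus\cdots\oplus iY .
\end{equation}
The time reverse of a matrix is $X^\#=X^T$ for $\sigma=-1$ and $X^\#=JX^TJ^{-1}$ for $\sigma=+1$. In the latter case all dimensions, including $N_1$ and $N_2$, count both spin states and are even. We write
\begin{equation}
\fl n=N_1+N_2,\qquad b=\frac{n+1}{2},\qquad N=\min(N_1,N_2),\qquad M=\max(N_1,N_2).
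\end{equation}

Let $X,X'$ be independent $L\times L$ GUE matrices with $\langle|X_{jk}|^2\rangle=1/L$. For $\sigma=\pm1$ let $H_0=(X+X^\#)/\sqrt2$ and $B=(X'-X'^\#)/\sqrt2$. For $\sigma=0$ let $H_0=X$ and $B=X'$. Thus $H_0$ belongs to the GOE, GSE or GUE, with invariance group O$(L)$, USp$(L)$ or U$(L)$. The perturbation is
\begin{equation}
\label{D}
D=\sqrt{\frac{x}{2L}}\,B+\sum_{j=1}^p\epsilon_jV_jYV_j^\dagger .
\end{equation}
The first term is the usual magnetic field term. The parameter $x\ge0$ is proportional to the squared flux, and equals $2t$ in the notation of \cite{PW}. The second term describes $p$ localized nonreciprocal scatterers with real strengths $\epsilon_j$. Each $V_j$ consists of the first two columns of an independent Haar element of the invariance group. The standard model has $p=0$.

For ideal leads and Fermi energy zero, a Hamiltonian $H$ has the $n\times n$ scattering matrix
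\begin{equation}
\label{S}
S=(1-iK)(1+iK)^{-1},\qquad K=-W^\dagger H^{-1}W,
\end{equation}
where $W$ consists of the first $n$ columns of the identity. For $\sigma=\pm1$ we take $H=H_0+D$. For $\sigma=0$ we take the two Hamiltonians $H_0\pm D$, and $S$ denotes the pair $(S_+,S_-)$ of their scattering matrices. The transmission eigenvalues $T_1,\ldots,T_N$ are the squared singular values of the $N_2\times N_1$ off-diagonal block, and the conductance is $g=\sum_jT_j$.

In the limit $L\to\infty$ the perturbation will enter only through the function
\begin{equation}
\label{F}
\fl \mathcal F(a,w)=e^{-x(w^2-a^2)}\prod_{j=1}^p\frac{1+z_j(a^2-1)}{1+z_j(w^2-1)},\qquad z_j=\frac{4\epsilon_j^2}{(1+\epsilon_j^2)^2}.
\end{equation}
Here $-1<a<1<w$, so that $0\le\mathcal F\le1$.

\section{Distribution of the Scattering Matrix}
\label{secS}

We call a measure for $S$ \emph{invariant} if, for all unitary $V,V'$, it is unchanged by
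\begin{equation}
\label{inv}
S\to VSV^\#\quad(\sigma=\pm1),\qquad S_\pm\to VS_\pm V'\quad(\sigma=0).
\end{equation}
These maps preserve certain angles $\theta_1,\ldots,\theta_r$. For $\sigma=\pm1$ we have $r=\lfloor n/2\rfloor$ and $0\le\theta_j\le\pi$, and the eigenvalues of $S(S^\#)^{-1}$ are $e^{\pm i\theta_j}$, together with $1$ if $n$ is odd. For $\sigma=0$ we have $r=n$ and $-\pi<\theta_j\le\pi$, and the eigenvalues of $S_+S_-^{-1}$ are $e^{i\theta_j}$. All angles vanish when $D=0$.

An \emph{index} is a number $l\in b+\mathbb Z$, required to be positive when $\sigma=\pm1$. It is \emph{inner} if $|l|<b$ and \emph{outer} otherwise. The inner indices are $\rho_j=b-j$, $j=1,\ldots,r$. The functions
\begin{equation}
e_l(\theta)=e^{il\theta}+\omega e^{-il\theta},\qquad \omega=(-1)^{n-1}\sigma,
\end{equation}
are orthonormal with respect to $d\theta/2\pi$ on the range of the angles. For a set $\mathbf l$ of indices $l_1>\cdots>l_r$ put
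\begin{equation}
\label{chi}
\chi_{\mathbf l}(S)=\frac{\det[e_{l_i}(\theta_j)]_{i,j=1,\ldots,r}}{\det[e_{\rho_i}(\theta_j)]_{i,j=1,\ldots,r}} .
\end{equation}
These are the characters of U$(n)$ for $\sigma=0$, and its twisted characters for $\sigma=\pm1$. Their averages determine an invariant measure.

All our results are expressed through one family of integrals. For $l,h\in b+\mathbb Z$ with $l\ge b>|h|$, define
\begin{eqnarray}
\label{I}
\fl I(l,h)=\int_{-1}^1da\int_1^\infty dw\;(1+a)^{b-1+h}(1-a)^{b-1-h}\,\frac{(w-1)^{l-b}}{(w+1)^{l+b}}\,\frac{\mathcal F(a,w)}{w-a},\\
\label{c}
\fl c(l,h)=-c(-l,-h)=\frac{2\,\Gamma(l+b)}{\Gamma(l-b+1)\,\Gamma(b+h)\,\Gamma(b-h)}\,I(l,h).
\end{eqnarray}
We shall see that $c(l,h)=1/(l-h)$ when $\mathcal F=1$. Let $\Pi(l)=\prod_{j=1}^n(l-b+j)$. For inner $h$, put $A(l,h)=\delta_{lh}$ if $l$ is inner, and
\begin{equation}
\label{A}
A(l,h)=\frac{\Pi(l)}{\Pi'(h)}\,\bigl[c(l,h)+\sigma\,c(l,-h)\bigr]
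\end{equation}
if $l$ is outer.

\begin{theorem}
\label{th1}
Fix $\sigma$, $N_1,N_2\ge1$, $x\ge0$ and $\epsilon_1,\ldots,\epsilon_p$. As $L\to\infty$, $S$ converges in distribution. The limit is invariant and satisfies
\begin{equation}
\label{main}
\langle\chi_{\mathbf l}(S)\rangle=\det[A(l_i,\rho_j)]_{i,j=1,\ldots,r}.
\end{equation}
For $x>0$ its density with respect to Haar measure is
\begin{equation}
\label{PS}
P(S)=\frac{\det[\phi_{\rho_i}(\theta_j)]}{\det[e_{\rho_i}(\theta_j)]},\qquad \phi_h(\theta)=\sum_lA(l,h)\,e_l(\theta),
\end{equation}
and the angles form a determinantal process with kernel $\sum_{j=1}^r\phi_{\rho_j}(\theta)\overline{e_{\rho_j}(\theta')}$ with respect to $d\theta/2\pi$.
\end{theorem}

In appendix A we prove (\ref{main}) for a circular ensemble in which $2p$ channels are closed by a stub. In appendix B we pass to the Gaussian Hamiltonians. The averages in the next section refer to the limit distribution.

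\section{Exact Results for Conductance Distribution}
\label{secG}

Let $P^{(2)}(T)\propto\prod_{j<k}(T_j-T_k)^2\prod_jT_j^{M-N}$ be the normalized JPD of the UE. Write $p_\nu(T)=P_\nu^{0,M-N}(2T-1)$ for the Jacobi polynomials. For a partition $\mu$ with at most $N$ parts, put $|\mu|=\sum_i\mu_i$, $l_i=\mu_i+\rho_i$ and
\begin{equation}
\label{R}
R_\mu(T)=\frac{\det[p_{\mu_i+N-i}(T_j)]_{i,j=1,\ldots,N}}{\det[p_{N-i}(T_j)]_{i,j=1,\ldots,N}},\qquad \kappa_\mu=\prod_{i=1}^N\frac{l_i}{\rho_i}.
\end{equation}
The $R_\mu$ form an orthogonal basis of symmetric polynomials for $P^{(2)}$, with squared norms $1/\kappa_\mu$.

Let $d$ be the number of $i$ with $\mu_i\ge i$. Then $l_1,\ldots,l_d$ are outer, and exactly $d$ of the indices $\rho_1,\ldots,\rho_N$ are absent from $l_1,\ldots,l_N$. Call them $h_1,\ldots,h_d$ and define
\begin{equation}
\label{m}
m^\pm_\mu=\frac{\det[c(l_i,h_j)\pm c(l_i,-h_j)]_{i,j=1,\ldots,d}}{\det[(l_i-h_j)^{-1}\pm(l_i+h_j)^{-1}]_{i,j=1,\ldots,d}} .
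\end{equation}
The denominator is a nonzero multiple of a Cauchy determinant in $l_i^2,h_j^2$. We have $m^\pm_\mu=1$ if $\mu$ is empty or if $\mathcal F=1$.

\begin{theorem}
\label{th2}
In the limit of theorem \ref{th1}, with $x>0$, the JPD of transmission eigenvalues is
\begin{equation}
\label{PO}
P(T)=P^{(2)}(T)\sum_\mu(-1)^{|\mu|}\,m^-_\mu\,R_\mu(T)
\end{equation}
in the OE-UE crossover, and
\begin{equation}
\label{PSE}
P(T)=P^{(2)}(T)\sum_\mu\kappa_\mu\,m^+_\mu\,R_\mu(T)
\end{equation}
in the SE-UE crossover. In the UE the JPD at the two fields is
\begin{equation}
\label{PU}
\fl P(T^+,T^-)=P^{(2)}(T^+)P^{(2)}(T^-)\sum_\mu\kappa_\mu\,m^+_\mu m^-_\mu\,R_\mu(T^+)R_\mu(T^-).
\end{equation}
The series converge absolutely and uniformly.
\end{theorem}

The proof is given in appendix C. Since the series may be integrated term by term, they give the conductance distribution $F(g)$. By Andr\'eief's identity, its Laplace transform is obtained on replacing each product $P^{(2)}R_\mu$ by
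\begin{equation}
\label{Lap}
\fl \widetilde F_\mu(s)=\det\left[2\rho_j\int_0^1e^{-sT}\,T^{M-N}p_{\mu_i+N-i}(T)\,p_{N-j}(T)\,dT\right]_{i,j=1,\ldots,N}.
\end{equation}
The inverse transform of (\ref{Lap}) is a piecewise polynomial which does not depend on the field. Only the terms with $|\mu|\le j$ contribute to $\langle g^j\rangle$. Similarly, only those with $|\mu|\le2j$ contribute to the $j$th moment of the shot-noise power $\sum_iT_i(1-T_i)$.

\subsection{OE-UE and SE-UE crossovers}

For $N=1$ the OE-UE result reads
\begin{equation}
\label{N1}
F(g)=Mg^{M-1}\sum_{\nu=0}^\infty(-1)^\nu\,m^-_{(\nu)}\,P_\nu^{0,M-1}(2g-1).
\end{equation}
If also $M=1$, then for $\nu\ge1$
\begin{equation}
m^-_{(\nu)}=4\nu^2(\nu+1)^2\int_{-1}^1da\int_1^\infty dw\,\frac{(w-1)^{\nu-1}}{(w+1)^{\nu+2}}\,\frac{a\,\mathcal F(a,w)}{w-a}.
\end{equation}
The differential equation and generating function of the Legendre polynomials then sum the series to
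\begin{equation}
\fl F(g)=1+\int_{-1}^1da\int_1^\infty dw\,\frac{2a\,\mathcal F(a,w)}{(w-a)(w^2-1)}\left[\frac{\partial}{\partial g}\,g(1-g)\frac{\partial}{\partial g}\right]^2\frac{1}{\sqrt{1+g(w^2-1)}} .
\end{equation}

For general $N_1,N_2$ the polynomial $R_{(1)}$ is proportional to $g-N_1N_2/n$. The average of this quantity is therefore its zero-field value times $m^\pm\equiv m^\pm_{(1)}$, where
\begin{equation}
\label{m1}
\fl m^\pm=\frac{2n^2}{n\pm1}\int_{-1}^1da\int_1^\infty dw\,\frac{(1+a)^{n-1}\pm(1-a)^{n-1}}{(w+1)^{n+1}}\,\frac{\mathcal F(a,w)}{w-a}.
\end{equation}
At zero field $\langle g\rangle$ is $N_1N_2/(n+1)$ for the OE and $N_1N_2/(n-1)$ for the SE \cite{Bnkr,KP}. Hence the weak-localization and weak-antilocalization corrections $\langle g\rangle-N_1N_2/n$ are
\begin{equation}
\label{dg}
\delta g_{\mathrm{OE}}=-\frac{N_1N_2}{n(n+1)}\,m^-,\qquad \delta g_{\mathrm{SE}}=\frac{N_1N_2}{n(n-1)}\,m^+ .
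\end{equation}

\subsection{UE at two fields}

Only $\mu=(1)$ contributes to the covariance of the two conductances. Using the known UE variance \cite{Bnkr}, we find for all $N_1,N_2$
\begin{equation}
\label{cov}
\mathrm{cov}(g_+,g_-)=\frac{N_1^2N_2^2}{n^2(n^2-1)}\;m^+m^- .
\end{equation}
For $p=0$ this is the autocorrelation function whose expansions were studied in \cite{GPW,PW2}. When $N_1,N_2$ are even, so that the SE is defined, (\ref{dg}) and (\ref{cov}) prove (\ref{prod}).

For $p=0$, differentiation of (\ref{m1}) at $x=0$ and Laplace's method at $a=w=1$ give
\begin{equation}
\fl m^\pm=1-\frac{4x}{n\mp1}+o(x)\quad(x\to0),\qquad m^\pm\sim\frac{n^2}{4(n\pm1)x}\quad(x\to\infty).
\end{equation}
No squared Lorentzian matches $m^+m^-$ at both ends, in agreement with \cite{PW2}.

\subsection{Comparison with the Brownian model}

The $R_\mu$ are the eigenfunctions of the Brownian motion of transmission eigenvalues \cite{FP,SKP}. The JPDs of that model at time $\tau$ are therefore (\ref{PO}) and (\ref{PSE}) with $m^\pm_\mu$ replaced by $\exp[-\tau\sum_i(l_i^2-\rho_i^2)]$. For example, (\ref{N1}) becomes the formula of \cite{KP}, with $e^{-\nu(\nu+M)\tau}$ in place of $m^-_{(\nu)}$.

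For $p=0$ and $x>0$, no choice of $\tau$ makes the two JPDs equal. To see this take $\mu=(\nu)$, and combine the contributions of $a$ and $-a$ to the numerator of (\ref{m}). The integrand for $0<a<1$ is then a positive function times
\begin{equation}
\bigl[(1+a)^{n-1}\pm(1-a)^{n-1}\bigr]\left[\frac1{w-a}\pm\frac1{w+a}\right]\mathcal F(a,w)>0 .
\end{equation}
Thus $m^\pm_{(\nu)}<1$ for $\nu\ge1$, which excludes $\tau=0$. The range $2<w<3$ alone gives $m^\pm_{(\nu)}\ge\mathrm{const}\times3^{-\nu}$. This excludes $\tau>0$, for which the coefficients are at most $e^{-\tau\nu^2}$.

\subsection{Large $N_1,N_2$ results}

Let $p=0$ and $n\to\infty$ with $x/n$ fixed. The second term of (\ref{m1}) is $O(1/n)$. In the first put $a=1-2u/n$ and $w=1+2v/n$. Dominated convergence gives
\begin{equation}
m^\pm\to\int_0^\infty\!\!\int_0^\infty\frac{e^{-(1+4x/n)(u+v)}}{u+v}\,du\,dv=\frac1{1+4x/n}.
\end{equation}
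We recover the Lorentzian line shape and the squared Lorentzian autocorrelation function of the many-channel theory \cite{Bnkr,Ef,Fr}. Equation (\ref{prod}) is the exact form of the relation between them.

\section{Conclusion}
\label{secC}

For ideal leads at the band centre, the conductance statistics of the Gaussian Hamiltonian model in both crossovers, and at two fields in the UE, reduce to the integrals (\ref{I}). The two crossovers involve the odd and even parts of $c(l,h)$ as a function of $h$. The two-field problem involves both parts, which explains the product in (\ref{PU}).

Theorem \ref{th1} concerns the whole scattering matrix, so it applies equally to cavities with more than two ideal leads. We have not treated the OE-SE crossover, or correlations between two different fields when time-reversal symmetry is only partly broken.

\appendix

\section{Proof of (\ref{main}) for a circular ensemble with a stub}

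For $\sigma=0$, matrix operations on pairs are performed componentwise, and the determinant of a pair means the product of the two determinants. The letter $C$ denotes constants.

\subsection{Characters}

Let $\pi_\lambda$ be the irreducible representation of U$(n)$ with highest weight $\lambda$, let $d_\lambda$ be its dimension, and put $l_i=\lambda_i+b-i$. For $\sigma=0$, Weyl's formula says that $\chi_{\mathbf l}(S)=\tr\pi_\lambda(S_+S_-^{-1})$.

For $\sigma=\pm1$, the representation $V\mapsto\pi_\lambda((V^\#)^{-1})$ is equivalent to $\pi_\lambda$ exactly when $\lambda_i=-\lambda_{n+1-i}$ for all $i$. The equivalence is then implemented by a unitary involution $\Theta_\lambda$, unique up to sign. Jantzen's twisted character formula \cite{Jan,Wen} states that, for one choice of sign,
\begin{equation}
\label{jan}
\tr[\pi_\lambda(S)\Theta_\lambda]=\chi_{\mathbf l}(S),\qquad\mathbf l=(l_1,\ldots,l_r).
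\end{equation}
The right side is a character of SO$(2r+1)$ or USp$(2r)$. When $\omega=1$ its angles are shifted by $\pi$ and it may carry an overall sign. For an invariant measure, Schur's lemma gives
\begin{equation}
\label{schur}
\langle\pi_\lambda(S)\rangle=d_\lambda^{-1}\langle\chi_{\mathbf l}(S)\rangle\,\Theta_\lambda
\end{equation}
for these $\lambda$, and $\langle\pi_\lambda(S)\rangle=0$ for all others. For $\sigma=0$, invariance means that $S_-$ is Haar distributed and independent of $S_+S_-^{-1}$, whose distribution is invariant under conjugation. In each case the $\langle\chi_{\mathbf l}\rangle$ determine the measure, by the Peter-Weyl theorem.

We also use Weyl's integration formula and its twisted version \cite{Wen}. Under Haar measure the angles have density $|\det[e_{\rho_i}(\theta_j)]|^2/r!$ with respect to $\prod_jd\theta_j/2\pi$, so the $\chi_{\mathbf l}$ are orthonormal. The dimension formulae give
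\begin{equation}
\label{chibd}
|\chi_{\mathbf l}(S)|\le C\prod_{i=1}^r(1+|l_i|)^{n-1}.
\end{equation}

Letting all angles tend to zero in (\ref{chi}) yields
\begin{equation}
\label{chi1}
\chi_{\mathbf l}(1)=\frac{\det[l_i^{\,j}]}{\det[\rho_i^{\,j}]}=\det[A^0(l_i,\rho_j)].
\end{equation}
In the middle expression the exponent runs over $0\le j<n$, subject to $(-1)^j=\omega$ if $\omega\ne0$. On the right, $A^0(l,h)$ is the combination of these powers of $l$ which equals $\delta_{lh}$ at inner $l$. By Lagrange interpolation and $\Pi'(-h)=(-1)^{n-1}\Pi'(h)$,
\begin{equation}
\label{A0}
A^0(l,h)=\frac{\Pi(l)}{\Pi'(h)}\left[\frac1{l-h}+\frac\sigma{l+h}\right].
\end{equation}

Finally, for real $k>0$ one has on U$(n)$ the known character expansion \cite{Ol}
\begin{eqnarray}
\label{ols}
|\det(1-V)|^{2k}=f_0\sum_\lambda(-1)^{\sum_i\lambda_i}\,d_\lambda\prod_{i=1}^n\frac{\gamma(l_i)}{\gamma(b-i)}\;\tr\pi_\lambda(V),\\
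\gamma(l)=\frac{1}{\Gamma(k+b+l)\,\Gamma(k+b-l)},
\end{eqnarray}
where $f_0$ is the Haar average of the left side. Consequently, for any finite invariant measure for $S$ and any fixed $S'$,
\begin{equation}
\label{conv}
\fl \langle|\det(1-SS')|^{2k}\rangle=C_n(k)\sum_{\mathbf l}\prod_{i=1}^r\frac{\gamma(l_i)^2}{\gamma(\rho_i)^2}\;\langle\chi_{\mathbf l}(S)\rangle\,\chi_{\mathbf l}(S'),
\end{equation}
with $C_n(k)\to1$ as $k\to0$. For $\sigma=\pm1$ this follows from (\ref{schur}), since $\gamma$ is even. For $\sigma=0$, use (\ref{ols}) for one determinant and its complex conjugate for the other, and average over $V$ and $V'$ in (\ref{inv}). Each average supplies a factor $1/d_\lambda$.

For $0<k<1/2$ and outer $l$, the reflection formula gives $|\gamma(l)|\le Ck|l|^{-n}$. By (\ref{chibd}) the series (\ref{conv}) converges uniformly. Both sides are thus continuous, and the identity holds for every $S'$. For $l\ge b>|h|$ we have
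\begin{equation}
\label{Pi}
\Pi(l)=\frac{\Gamma(l+b)}{\Gamma(l-b+1)},\qquad\Pi'(h)=(-1)^{b-1-h}\,\Gamma(b+h)\Gamma(b-h).
\end{equation}
Therefore, as $k\to0$,
\begin{equation}
\label{glim}
\gamma(l)^2\sim\frac{k^2}{\Pi(l)^2}\quad(l\mbox{ outer}),\qquad\gamma(h)^2\to\frac1{\Pi'(h)^2}\quad(h\mbox{ inner}).
\end{equation}

\subsection{Two identities for the integrals}

We first show that $c(l,h)=1/(l-h)$ when $\mathcal F=1$, so that $A=A^0$ in this case. The substitution $a=\tanh u$, $w=\coth v$ gives
\begin{equation}
I(l,h)=\int_{-\infty}^\infty du\int_0^\infty dv\left(\frac{\sinh v}{\cosh u}\right)^n\frac{e^{2hu-2lv}}{\cosh(u-v)} .
\end{equation}
The operator $\partial_u+\partial_v$ multiplies the integrand by
\[
\frac{n\cosh(u-v)}{\sinh v\,\cosh u}-2(l-h),
\]
and there are no boundary terms. Hence
\begin{eqnarray}
2(l-h)I(l,h)&=n\int_{-\infty}^\infty\frac{e^{2hu}\,du}{\cosh^{n+1}u}\int_0^\infty e^{-2lv}\sinh^{n-1}v\,dv\nonumber\\
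&=\frac{\Gamma(b+h)\Gamma(b-h)\Gamma(l-b+1)}{\Gamma(l+b)},
\end{eqnarray}
by two beta integrals. This proves the claim. It also shows that $|c(l,h)|\le1/|l-h|$ whenever $0\le\mathcal F\le1$.

The second identity relates different values of $n$. On the span of the $e^{ih\theta}$ with $h\in b+\mathbb Z$, $|h|<b$, define a linear map by the absolutely convergent series
\begin{equation}
\label{T}
\mathcal T_n[\mathcal F]\,e^{ih\theta}=\sum_{l\in b+\mathbb Z,\ |l|\ge b}\frac{\Pi'(h)}{\Pi(l)}\,c(l,h)\,e^{il\theta}.
\end{equation}
It commutes with $\theta\to-\theta$, and for inner $h$
\begin{equation}
\label{Te}
\mathcal T_n[\mathcal F]\,e_h=\sum_{l\ \mathrm{outer}}\frac{\Pi'(h)^2}{\Pi(l)^2}\,A(l,h)\,e_l .
\end{equation}
By (\ref{Pi}), the coefficient in (\ref{T}) for $l\ge b$ is $2\int\!\!\int u^b_h\,v^b_l\,\mathcal F\,(w-a)^{-1}da\,dw$, where
\begin{equation}
u^b_h=(a+1)^{b-1+h}(a-1)^{b-1-h},\qquad v^b_l=\frac{(w-1)^{l-b}}{(w+1)^{l+b}} .
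\end{equation}
Multiplication by $\sin^2(\theta/2)-z$ acts on Fourier coefficients as the symmetric operator $(\mathcal Zf)_l=(\frac12-z)f_l-\frac14(f_{l-1}+f_{l+1})$. Direct substitution gives
\begin{eqnarray}
(\mathcal Zu^{b+1})_h=-[1+z(a^2-1)]\,u^b_h,\qquad&|h|<b,\nonumber\\
(\mathcal Zv^{b})_l=-[1+z(w^2-1)]\,v^{b+1}_l,\qquad&l\ge b+1.
\end{eqnarray}
Thus $\mathcal T_{n+2}[\mathcal F]\,\mathcal Z\,e_h$ and $\mathcal Z\,\mathcal T_n[\mathcal F']\,e_h$ have the same Fourier coefficients for $|l|\ge b+1$, where $\mathcal F'=\mathcal F\,[1+z(a^2-1)]/[1+z(w^2-1)]$.

Let $\mathcal E_n$ be the span of the $e_h$ with $h$ inner in dimension $n$. Put $n'=n+2p$ and $Z(\theta)=\prod_{j=1}^p[\sin^2(\theta/2)-z_j]$. Iterating the last relation $p$ times, we obtain
\begin{equation}
\label{key}
\mathcal T_{n'}[1](Ze_h)-Z\,\mathcal T_n[\mathcal F]\,e_h\in\mathcal E_{n'},
\end{equation}
where $\mathcal F$ is (\ref{F}) with $x=0$.

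\subsection{Closing channels with a stub}

Let $U$ belong to the circular orthogonal ($\sigma=-1$) or symplectic ($\sigma=+1$) ensemble of $n'\times n'$ matrices. For $\sigma=0$ let $U=(U_0,U_0)$ with $U_0$ Haar distributed. In each case $U$ is invariant and its angles vanish. Let
\begin{equation}
\label{Q}
Q=-(1-iD_0)(1+iD_0)^{-1},\qquad D_0=\epsilon_1Y\oplus\cdots\oplus\epsilon_pY .
\end{equation}
For $\sigma=0$, $Q$ denotes the pair obtained from $\pm D_0$. Dividing $U$ into blocks of sizes $n$ and $2p$, put
\begin{equation}
\label{stub}
S=U_{11}+U_{12}Q(1-U_{22}Q)^{-1}U_{21}.
\end{equation}
The inverse exists almost surely, because $\det(1-U_{22}Q)$ is analytic in $U$ and is nonzero for some scalar $U$. The distribution of $S$ is invariant. It remains so when weighted by a bounded function of $U_{22}$.

We claim that (\ref{stub}) satisfies (\ref{main}) with $x=0$. By continuity we may assume that the $z_j$ are distinct and lie in $(0,1)$. The angles of $Q$ are then precisely the zeros of $Z$ in the range of the angles, and these zeros are simple.

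Put $\Phi(V)=\langle|\det(1-UV)|^{2k}\rangle$. The Schur complement formula gives
\begin{equation}
\label{sc}
\bigl\langle|\det(1-U_{22}Q)|^{2k}\,|\det(1-SS')|^{2k}\bigr\rangle=\Phi(S'\oplus Q).
\end{equation}
We compare the coefficients of $\chi_{\mathbf l}(S')$ on the two sides as $k\to0$. Suppose that $\mathbf l$ contains $d$ outer indices, and therefore omits $d$ inner ones. By (\ref{conv}), (\ref{glim}) and bounded convergence, the coefficient on the left is
\begin{equation}
\label{left}
k^{2d}\,\frac{\prod_{h\ \mathrm{omitted}}\Pi'(h)^2}{\prod_{l_i\ \mathrm{outer}}\Pi(l_i)^2}\,\bigl[\langle\chi_{\mathbf l}(S)\rangle+o(1)\bigr].
\end{equation}

For the right side, apply (\ref{conv}) to $U$, with all quantities taken in dimension $n'$. Since $\chi_{\mathbf l}(U)=\chi_{\mathbf l}(1)$, (\ref{chi1}) and the Cauchy-Binet formula give
\begin{equation}
\label{Phi}
\fl \Phi(V)=C_{n'}(k)\,\frac{\det[((1+k^2\mathcal T^{(k)})e_h)(\theta_j)]}{\det[e_h(\theta_j)]},\qquad \mathcal T^{(k)}e_h=\sum_{l\ \mathrm{outer}}\frac{\gamma(l)^2}{k^2\gamma(h)^2}A^0(l,h)\,e_l .
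\end{equation}
The coefficients of the last series are $O(|l|^{-n'-1})$, uniformly in $k$. By (\ref{glim}) and (\ref{Te}), $\mathcal T^{(k)}e_h\to\mathcal T_{n'}[1]e_h$ in the $C^1$ norm.

The ratio in (\ref{Phi}) is unchanged if the $e_h$ are replaced by another basis of $\mathcal E_{n'}$. We choose the $r$ functions $Ze_{\rho_i}$, with $\rho_i$ inner in dimension $n$, together with functions $f_j\in\mathcal E_{n'}$ which equal 1 at one angle of $Q$ and 0 at the others. Such $f_j$ exist because the denominator of (\ref{Phi}) is nonzero at distinct interior angles.

Now set $V=S'\oplus Q$. In the numerator, subtract from the row of $Ze_{\rho_i}$ the combination of the rows of the $f_j$ which makes it vanish at the angles of $Q$. The coefficients of this combination, divided by $k^2$, converge to the values of $\mathcal T_{n'}[1](Ze_{\rho_i})$ at those angles. By (\ref{key}) the new row is $Z\psi_i$, where
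\begin{equation}
\label{psi}
\psi_i=e_{\rho_i}+k^2\bigl(\mathcal T_n[\mathcal F]\,e_{\rho_i}+\eta_i+o(1)\bigr),
\end{equation}
with $\eta_i\in\mathcal E_n$ independent of $k$. The error is uniform in $\theta$. Indeed, it is obtained by dividing by $Z$ a function which tends to zero in $C^1$ and vanishes at the simple zeros of $Z$. Both determinants are now block triangular, so that
\begin{equation}
\Phi(S'\oplus Q)=(1+o(1))\,\frac{\det[\psi_i(\theta_j)]}{\det[e_{\rho_i}(\theta_j)]}.
\end{equation}
Here the $\theta_j$ are the angles of $S'$, and the prefactor does not depend on them.

By the integration formula and Andr\'eief's identity, the coefficient of $\chi_{\mathbf l}$ in this ratio is $\det[\int\overline{e_{l_i}}\,\psi_j\,d\theta/2\pi]$. By (\ref{psi}) and (\ref{Te}), a row with inner $l_i$ has entries $\delta_{l_i\rho_j}+O(k^2)$. A row with outer $l_i$ has entries $k^2[\Pi'(\rho_j)^2A(l_i,\rho_j)/\Pi(l_i)^2+o(1)]$. The coefficient on the right of (\ref{sc}) is therefore (\ref{left}) with $\det[A(l_i,\rho_j)]$ in place of $\langle\chi_{\mathbf l}(S)\rangle$. Dividing by $k^{2d}$ and letting $k\to0$ proves the claim.

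\section{Proof of theorem \ref{th1}}

Write $G=(E-H)^{-1}$, $K(E)=W^\dagger GW$ and $y=L^{-1}\tr G$. Let $\xi_j/L$ be the eigenvalues of $H$, and let $\|\cdot\|_2$ be the Hilbert-Schmidt norm. Constants do not depend on $L$, which is taken large. For $\sigma=0$ each estimate is applied to both Hamiltonians.

\subsection{Bounds on the scale of the level spacing}

Let $H=H_0+D$, where for the moment $D$ is any fixed Hermitian matrix. For $E=(\xi+i\delta)/L$ with $|\xi|\le L$ and $0<\delta\le1$, we claim that
\begin{equation}
\label{ymom}
\langle|y|^{2j}\rangle\le C_{j,\delta}\,(1+\|D\|_2)^{2j},\qquad j\ge2 .
\end{equation}
Multiply the identity $Ey-1=L^{-1}\tr H_0G+L^{-1}\tr DG$ by $\bar y^{\,j}y^{j-2}$, average, and integrate by parts in $H_0$. Differentiating $G$ produces $y^2-\sigma L^{-2}\tr GG^\#$. Since $\|G\|\le L/\delta$ and $\|G\|_2^2\le L^2|y|/\delta$, the second of these terms is bounded by $|y|/\delta$. Differentiating a factor $y$ or $\bar y$ replaces it by a term bounded by $2L^{-3}\|G\|\,\|G\|_2^2\le2|y|/\delta^2$. Also $|L^{-1}\tr DG|\le\|D\|_2(|y|/\delta)^{1/2}$. Hence
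\[
\langle|y|^{2j}\rangle\le C_{j,\delta}(1+\|D\|_2)\,\langle(1+|y|)^{2j-1}\rangle,
\]
and H\"older's inequality gives (\ref{ymom}).

From now on $D$ is random and independent of $H_0$, its distribution is unchanged by the invariance group, and each moment of $\|D\|_2$ is bounded. We draw three consequences, which hold uniformly over such $D$.

(i) The mean density of the $\xi_j$ is bounded on $[-L,L]$. Indeed, $\tr H_0$ is a Gaussian variable of variance 1 or 2, independent of the traceless part of $H_0$, and it translates all $\xi_j$. The mean density is thus a positive measure convolved with a Gaussian. A Gaussian is bounded by a constant times its convolution with $1/(1+\xi^2)$. The density at $\xi$ is therefore at most $C\langle|\mathrm{Im}\,y|\rangle$ at $E=(\xi+i)/L$, which is bounded by (\ref{ymom}).

(ii) We have
\begin{equation}
\label{reg}
\mathrm{Prob}\bigl(\|K(i\delta/L)-K(0)\|>\delta^{1/4}\bigr)\le C\delta^{1/4}.
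\end{equation}
By invariance we may rotate $W$ by an independent Haar element, after which $\langle WW^\dagger\rangle=n/L$. Given the eigenvalues, the mean of the norm in (\ref{reg}) is then at most $n\delta\sum_j\xi_j^{-2}$. By (i), the probability that some $|\xi_j|<\sqrt\delta$ is $O(\sqrt\delta)$, and the other terms contribute $O(\sqrt\delta)$ on average. Markov's inequality gives (\ref{reg}).

(iii) Let $u,u'$ be columns of elements of the invariance group, chosen independently of $H$. At $E=i\delta/L$, each moment of $|u^\dagger Gu'|$ is bounded by a constant depending on $\delta$. To see this, rotate both vectors by an independent Haar element. They then lie in the span of a frame $\Gamma(\Gamma^\dagger\Gamma)^{-1/2}$, where $\Gamma$ is an $L\times4$ Gaussian matrix of real, quaternion or complex type. For given $G$, the moment norms of the entries of $\Gamma^\dagger G\Gamma$ are $O(|\tr G|+\|G\|_2)$. The moments of $L\|(\Gamma^\dagger\Gamma)^{-1}\|$ are bounded. The assertion follows from (\ref{ymom}).

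\subsection{The case $x=0$}

The Lorentzian ensemble consists of the Hermitian $\mathcal K$ for which $(1-i\mathcal K)(1+i\mathcal K)^{-1}$ belongs to the circular ensemble. It is preserved by $\mathcal K\to-\mathcal K^{-1}$ and by passing to a diagonal block \cite{Hua,Br}. We need the familiar fact that a diagonal block of $-H_0^{-1}$ of fixed size converges to this ensemble \cite{Br,FKN}. We include a proof for all three classes, along the lines of \cite{AW}.

Let an $L\times L$ matrix be either Gaussian or Lorentzian. Its eigenvectors are Haar distributed and independent of its eigenvalues. Up to matrix factors which tend to the identity, the block of its inverse is therefore distributed as $\sum_j\Gamma_j^\dagger\Gamma_j/\xi_j$. Here the $\Gamma_j$ are independent Gaussian rows; in the SE they are quaternion rows, one for each Kramers pair. In both ensembles the $\xi_j$ converge to the same bulk point process \cite{AGZ,For}. The sums over $|\xi_j|\le\Lambda$ thus have the same limit.

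In the rest of the sum, replacing $\Gamma_j^\dagger\Gamma_j$ by its mean causes an error of mean square $O(\Lambda^{-1}+L^{-1})$, because the mean density is bounded. What remains is a constant times
\begin{equation}
\sum_{|\xi_j|>\Lambda}\frac1{\xi_j}=\int_\Lambda^\infty\bigl[\mathcal N(\Lambda,t)-\mathcal N(-t,-\Lambda)\bigr]\frac{dt}{t^2},
\end{equation}
where $\mathcal N$ counts the points in an interval. The bracket has mean zero by symmetry. For the Gaussian and circular ensembles, the number of points in an interval of at most $t$ spacings has variance at most $C\log(2+t)$, uniformly in $L$ \cite{NV}. The remainder is therefore negligible as $\Lambda\to\infty$. The two ensembles give the same limit, and for the Lorentzian one the block is exactly Lorentzian.

Now let $\mathcal W=(W,V_1,\ldots,V_p)$. Since $\mathcal W^\dagger\mathcal W\to1$ in probability, $\mathcal K=-\mathcal W^\dagger H_0^{-1}\mathcal W$ converges to the Lorentzian ensemble of dimension $n'$. The resolvent identity gives
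\begin{equation}
\label{wood}
K=\mathcal K_{11}+\mathcal K_{12}D_0(1-\mathcal K_{22}D_0)^{-1}\mathcal K_{21},
\end{equation}
with $\pm D_0$ when $\sigma=0$. This is the relation $\psi_1=K\varphi_1$ obtained by imposing $\varphi_2=D_0\psi_2$ on $\psi=\mathcal K\varphi$. With $U=(1-i\mathcal K)(1+i\mathcal K)^{-1}$, the last two conditions read $\varphi_2+i\psi_2=Q(\varphi_2-i\psi_2)$ and $\varphi-i\psi=U(\varphi+i\psi)$. Hence (\ref{S}) coincides with (\ref{stub}), and appendix A proves the theorem for $x=0$. The argument allows the $\epsilon_j$ to depend on $L$, provided they converge.

\subsection{The case $x>0$}

Let $B^\circ$ be the traceless part of $B$, which equals $B$ for $\sigma=\pm1$. Define $\epsilon_0$ by $2\epsilon_0^2=(x/2L)\langle\tr(B^\circ)^2\rangle$, so that $4\epsilon_0^2\to x$. Replace the first term of (\ref{D}) by
\begin{equation}
B_q=\frac{\epsilon_0}{\sqrt q}\sum_{j=1}^qV'_jYV_j'^\dagger,
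\end{equation}
where the $V'_j$ are new independent frames distributed like the $V_j$. Call the resulting matrix $K_q(E)$. The moments of $\|B_q\|_2$ are bounded uniformly in $q$ and $L$, by Khintchine's inequality.

The matrices $iB^\circ$ and $iV_j'YV_j'^\dagger$ lie in the Lie algebra of O$(L)$, USp$(L)$ or SU$(L)$. The adjoint representation is irreducible for $L\ge5$. An invariant random element therefore has mean zero, and its covariance is fixed by its mean squared norm. By the central limit theorem, $B_q\to(x/2L)^{1/2}B^\circ$ in distribution as $q\to\infty$ at fixed $L$. We need a version of this which is uniform in $L$.

Let $f$ be a smooth function of compact support on complex $n\times n$ matrices, or on pairs of them, and let $E=i\delta/L$. We pass from $B_q$ to $B_{2q}$ in $q$ steps. Each step replaces one summand of $B_q$ by two summands of $B_{2q}$, which together have the same mean and covariance. Let $H$ be the Hamiltonian without these summands. Adding either version changes $K(E)$ as in (\ref{wood}). Now $D_0$ has size at most four and norm $O(q^{-1/2})$, and $\mathcal K$ consists of matrix elements of the kind bounded in (iii).

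Expand $f(K)$ to second order in the added matrix. The remainder is at most $Cq^{-3/2}(1+\|\mathcal K\|)^7$. If $2\|D_0\|(1+\|\mathcal K\|)\le1$, this follows from Taylor's theorem. Otherwise, bound $f$ and the expansion by $C(1+\|\mathcal K\|)^4$, and multiply by the cube of $2\|D_0\|(1+\|\mathcal K\|)>1$. Given $H$, the second-order expansions have the same average for the two versions. By (iii) each step changes $\langle f\rangle$ by at most $C_\delta q^{-3/2}$, so that
\begin{equation}
|\langle f(K_q(E))\rangle-\langle f(K_{2q}(E))\rangle|\le C_\delta\,q^{-1/2}.
\end{equation}
Summing over $q,2q,4q,\ldots$ gives a bound of the same order between $B_q$ and its Gaussian limit.

For $\sigma=0$ we must restore the trace of $B$. It shifts $E$ by a real amount $\Delta E$, which is $O(L^{-3/2})$ in probability. When $|\Delta E|\le\delta/2L$, the spectral decomposition shows that $K(E)$ changes by at most $2n|\Delta E|(L/\delta)\|K(E)\|$. This tends to zero in probability. Using (\ref{reg}) for both Hamiltonians, we conclude that
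\begin{equation}
\label{comp}
\limsup_{L\to\infty}|\langle f(K(0))\rangle-\langle f(K_q(0))\rangle|\le C\delta^{1/4}+C_\delta\,q^{-1/2}.
\end{equation}

For fixed $q$ the case $x=0$ applies to $K_q(0)$. It has $q$ additional parameters $z_j$, each equal to $x/q+O(q^{-2})$. As $q\to\infty$, the product of their factors in (\ref{F}) tends boundedly to $e^{-x(w^2-a^2)}$. All averages $\langle\chi_{\mathbf l}\rangle$ converge, and so the distributions converge to an invariant probability measure satisfying (\ref{main}). This measure is unchanged when $S$ is multiplied by a phase. Hence $S$ almost surely has no eigenvalue $-1$, and the measure defines a probability distribution for $K$. Letting $q\to\infty$ and then $\delta\to0$ in (\ref{comp}) proves that $K(0)$, and with it $S$, has this limit.

Finally, $(w-1)/(w+1)\le e^{-2/(w+1)}$ and $\mathcal F\le e^{-x(w^2-1)}$. Maximizing the resulting exponential over $w$ in (\ref{I}) gives
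\begin{equation}
\label{decay}
|A(l,h)|\le C\exp(-|l|^{2/3}/C).
\end{equation}
The series $\sum_{\mathbf l}\langle\chi_{\mathbf l}\rangle\chi_{\mathbf l}(S)$, whose coefficients are real, therefore converges uniformly and is the density. The Cauchy-Binet formula turns it into (\ref{PS}). The angles have density $\det[\phi_{\rho_i}(\theta_j)]\,\overline{\det[e_{\rho_i}(\theta_j)]}/r!$, and the two families of functions are biorthonormal. This gives the stated kernel \cite{Bor}.

\section{Proofs of (\ref{PO}), (\ref{PSE}) and (\ref{PU})}

Let $\lambda=(\mu_1,\ldots,\mu_N,0,\ldots,0,-\mu_N,\ldots,-\mu_1)$. We use the known description of the spherical functions of the complex Grassmannian \cite{JC,Hoo}. The representation $\pi_\lambda$ has a unit vector $v$ fixed by U$(N_1)\times$U$(N_2)$, unique up to a phase, and $(v,\pi_\lambda(S)v)$ is proportional to $R_\mu(T)$. Its mean square under Haar measure is $1/d_\lambda$.

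We need two signs. Let $O(\vartheta)$ be the real rotation which mixes the $j$th channels of the two leads by the angle $\vartheta_j$, for $j=1,\ldots,N$. Then $2T_j-1=-\cos2\vartheta_j$. The top-degree part of $R_\mu$ is a positive multiple of the Schur polynomial of $\mu$ in the $2T_j-1$. The coefficient of $e^{2i\mu\cdot\vartheta}$ in $R_\mu$ is therefore nonzero, with sign $(-1)^{|\mu|}$.

No weight of $\pi_\lambda$ is longer than $\lambda$. Hence the joint eigenspace of the $\pi_\lambda(O(\vartheta))$ with eigenvalue $e^{2i\mu\cdot\vartheta}$ is a line, spanned by a unit vector $v_0$. The coefficient of $e^{2i\mu\cdot\vartheta}$ in $(v,\pi_\lambda(O(\vartheta))v)$ is $|(v,v_0)|^2$. It follows that $(v,v_0)\ne0$ and
\begin{equation}
\label{sph}
R_\mu(T)=(-1)^{|\mu|}\,(d_\lambda/\kappa_\mu)^{1/2}\,(v,\pi_\lambda(S)v).
\end{equation}

For $\sigma=-1$, the involution $\Theta_\lambda$ preserves the line of $v$. It commutes with $\pi_\lambda(O(\vartheta))$, so it also preserves the line of $v_0$. Since $(v,v_0)\neq0$, it acts on both by the same sign. By (\ref{jan}) this sign is the coefficient of $e^{2i\mu\cdot\vartheta}$ in $\chi_{\mathbf l}(O(\vartheta))$. The angles of $O(\vartheta)$ are $2\vartheta_1,\ldots,2\vartheta_N,0,\ldots,0$. The character (\ref{chi}) contains $e^{i\mu\cdot\theta}$ with coefficient one, and contains no longer weight. Thus $(v,\Theta_\lambda v)=1$.

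For $\sigma=+1$, the involution is $\pm\pi_\lambda(J)$ times the previous one. If $S$ has angles $\theta_j$ for $\sigma=+1$, then $SJ$ has angles $\pi-\theta_j$ for $\sigma=-1$. Since $\cos l(\pi-\theta)=(-1)^{l-1/2}\sin l\theta$, the sign is $(-1)^{|\mu|}$. As $N_1,N_2$ are even, $\pi_\lambda(J)v=v$. Thus $(v,\Theta_\lambda v)=(-1)^{|\mu|}$.

For $\sigma=\pm1$ put $\Delta=\prod_{i<j\le r}(l_i^2-l_j^2)/(\rho_i^2-\rho_j^2)$. By (\ref{chi1}), $\chi_{\mathbf l}(1)$ equals $\Delta$ if $\omega=1$ and $\kappa_\mu\Delta$ if $\omega=-1$. By Weyl's formula, $d_\lambda$ equals $\kappa_\mu\Delta^2$ for even $n$ and $\kappa_\mu^3\Delta^2$ for odd $n$. In all cases $\chi_{\mathbf l}(1)=(d_\lambda\kappa_\mu^\sigma)^{1/2}$.

Next divide (\ref{main}) by (\ref{chi1}). The rows with inner indices drop out and the factors $\Pi(l)/\Pi'(h)$ cancel. This leaves $\langle\chi_{\mathbf l}\rangle/\chi_{\mathbf l}(1)=m^\pm_\mu$ for $\sigma=\pm1$. Equations (\ref{schur}) and (\ref{sph}) now give
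\begin{equation}
\label{ER}
\fl \langle R_\mu\rangle=(-1)^{|\mu|}\,m^-_\mu/\kappa_\mu\quad(\sigma=-1),\qquad\langle R_\mu\rangle=m^+_\mu\quad(\sigma=+1).
\end{equation}

For $\sigma=0$ the outer indices of $\lambda$ are $\pm l_1,\ldots,\pm l_d$, and the omitted ones are $\pm h_1,\ldots,\pm h_d$. The ratio $\langle\chi_{\mathbf l}\rangle/d_\lambda$ is therefore
\begin{equation}
\det\left[\begin{array}{cc}c(l_i,h_j)&c(l_i,-h_j)\\-c(l_i,-h_j)&-c(l_i,h_j)\end{array}\right]
\end{equation}
divided by its value for $\mathcal F=1$. Adding and subtracting block rows and columns shows that it equals $m^+_\mu m^-_\mu$. By invariance, the conditional mean of $\pi_\lambda(S_+)$ given $S_-$ is $m^+_\mu m^-_\mu\,\pi_\lambda(S_-)$. Since $S_-$ is Haar distributed, (\ref{sph}) gives
\begin{equation}
\label{ERR}
\langle R_\mu(T^+)R_{\tilde\mu}(T^-)\rangle=\delta_{\mu\tilde\mu}\,m^+_\mu m^-_\mu/\kappa_\mu .
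\end{equation}

By (\ref{sph}), $R_\mu$ is bounded by a polynomial in $|\mu|$. By (\ref{main}), (\ref{decay}) and $\chi_{\mathbf l}(1)\ge1$, the coefficients in (\ref{PO})--(\ref{PU}) decay faster than any power of $|\mu|$. The three series therefore converge absolutely and uniformly. By (\ref{ER}) and (\ref{ERR}) they give the correct average to every symmetric polynomial in the transmission eigenvalues. Since these eigenvalues lie in $[0,1]$, the series are the JPDs.

\end{document}
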